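\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\Sig}{\bm{\Sigma}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of Hokanson's Gaussian Hankel Norm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hokanson's lower bound on the McMillan degree of a system observed in noise
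rests on an explicit probabilistic bound for the 2-norm of a Hankel matrix with
centered Gaussian entries, either real or circular complex. The longest part of
its proof concerns real white noise, whose Fourier coefficients are dependent
and have a joint law that changes with the parity of the number of samples. We
prove all four cases of the norm bound without this analysis. Two independent
real Gaussian Hankel matrices are the real and imaginary parts of a complex one,
whose norm dominates both. The real case therefore follows from the complex case
by taking the square root of a probability. The resulting formula is the same
for both parities and is slightly stronger than the one Hokanson states.
\end{abstract}

\section{Introduction}
A discrete-time linear system with a $d$-dimensional state has an impulse
response $\ve h$ of the form $h_k=\ve c^*\ma A^k\ve b$, where
$\ma A\in\C^{d\times d}$ and $\ve b,\ve c\in\C^d$. The least $d$ for which a
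sequence $\ve h$ has this form is its \emph{McMillan degree}
$\mathcal M(\ve h)$. Since the work of Ho and Kalman~\cite{HK66}, this number
has been studied through Hankel matrices. Throughout, we fix $m,n\ge1$, put
$N=m+n-1$, and associate with $\ve x=(x_0,\dots,x_{N-1})\in\C^N$ the matrix
\begin{equation}
  \ma G(\ve x)\coloneqq[\,x_{j+k}\,]_{0\le j<m,\ 0\le k<n}\in\C^{m\times n}.
\end{equation}

\subsection{Rank Threshold}
The matrix $\ma H=\ma G(h_0,\dots,h_{N-1})$ has entries
$(\ve c^*\ma A^j)(\ma A^k\ve b)$, so its rank is at most $\mathcal M(\ve h)$.
If the samples carry additive noise $\ve g$, then one observes
$\widetilde{\ma H}=\ma H+\ma G(\ve g)$, and Weyl's inequality for singular
values gives
\begin{equation}\label{eq:weyl}
  \sigma_k(\widetilde{\ma H})\le\|\ma G(\ve g)\|_2
  \quad\text{whenever}\quad \mathcal M(\ve h)<k\le\min(m,n).
\end{equation}
Each singular value above $\|\ma G(\ve g)\|_2$ thus certifies one dimension of
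the state. Hokanson~\cite[Thm.~3.1]{Hok} made this test usable by bounding
$\|\ma G(\ve g)\|_2$, with an explicit probability, for Gaussian $\ve g$.

\subsection{Noise Model}\label{sec:noise}
Let $\ve u,\ve v\in\R^N$ be independent vectors with independent standard
normal entries, and set
\begin{equation}
  \ve w\coloneqq\ve u+i\ve v .
\end{equation}
For a real symmetric positive definite $\Sig$, the law
$\mathcal N(\ve 0,\Sig)$ is that of $\Sig^{1/2}\ve u$. For a Hermitian positive
definite $\Sig$, the circular law $\mathcal{CN}(\ve 0,\Sig)$ is that of
$\Sig^{1/2}\ve w/\sqrt2$. In both cases $\mathbb E[\ve g\ve g^*]=\Sig$, as in
the definitions of~\cite{Hok}.

The density of $\ve w$ is proportional to $e^{-\|\ve w\|_2^2/2}$, so unitary
maps preserve its law. Its entries are independent, and polar coordinates give,
for $\alpha\ge0$,
\begin{equation}\label{eq:q}
  \prob[\,|w_\ell|\le\alpha\,]=\int_0^\alpha re^{-r^2/2}\,dr
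  =1-e^{-\alpha^2/2}\eqqcolon q .
\end{equation}

\subsection{Contributions}
Section~\ref{sec:bound} gives a complete proof of Hokanson's theorem from these
facts and the $\chi^2$ distribution function. The simplification lies in
Lemma~\ref{lem:real}, which derives the real white noise bound from the complex
one, so that no real vector is ever Fourier transformed. The other steps are
short versions of known arguments, credited below. Section~\ref{sec:degree}
recovers the McMillan degree bound. Section~\ref{sec:sharper} records two
improvements that play no part in the proof.

\section{Background}
Three lines of earlier work bear on the argument.

\subsection{Fourier Factorizations}
Hokanson bounds a Hankel matrix by embedding it in a circulant and then
diagonalizing the circulant~\cite[Lem.~3.2]{Hok}. The same inequality can be
read off from a Vandermonde factorization~\cite{BLV97} with nodes at the roots
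of unity, and we take this route. The factorization is not new: for square
matrices both it and the inequality appear, for example, in
Iosevich~\cite[Prop.~1.1]{Ios26}. The cruder estimate that suffices for
correlated noise is also standard; see, e.g., \cite[sec.~2]{SOF22}.

\subsection{Random Hankel Matrices}
Meckes~\cite{Mec07} showed that an $n\times n$ Hankel matrix generated by
independent standard normal variables has expected norm of order
$\sqrt{n\log n}$, without specifying the constants. For complex white noise,
explicit bounds follow from the independence of the Fourier coefficients. This
argument is given by Hokanson~\cite[Lem.~3.3]{Hok} and by Albert and
Galarza~\cite[Lem.~3]{AG21}, and our Lemma~\ref{lem:complex} is a version of it.

\subsection{Real Noise}
For real noise that independence fails. The proof in~\cite[Lem.~3.4]{Hok}
writes the noise as the real part of a complex vector, computes the square of
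the Fourier matrix, and uses it to pair the coefficients. It then finds the laws
of the real and the nonreal coefficients, selects an independent subfamily, and
counts its members according to the parity of $N$.

Albert and Galarza observe that their complex argument does not carry over to
real noise. They invoke matrix concentration~\cite[Ch.~4]{Tro15} instead, and
obtain $\|\ma G(\ve u)\|_2\le\alpha\sqrt N$ with probability at least
$1-(m+n)e^{-\alpha^2N/(2\max(m,n))}$~\cite[Thm.~4]{AG21}. This exceeds
Hokanson's probability for large $\alpha$. It is negative for small $\alpha$,
however, so it does not imply his theorem.

We also view the noise as a real part, but we keep the imaginary part and use it
as an independent copy. Independent copies are a familiar device from
symmetrization (see, e.g., \cite[sec.~2]{Mec07}). We are not aware of an earlier
use of one to prove this bound.

\section{Gaussian Hankel 2-Norm Bound}\label{sec:bound}
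The following is the main theorem of~\cite{Hok}. The phrase ``with probability
$p(\alpha)$'' used there means with probability at least $p(\alpha)$.

\begin{theorem}[Hokanson {\cite[Thm.~3.1]{Hok}}]\label{thm:main}
Let $\alpha\ge0$ and $q=1-e^{-\alpha^2/2}$, and for positive definite $\Sig$
let $s=\|\Sig^{1/2}\|_2$. Then
\begin{equation}
  \prob\bigl[\,\|\ma G(\ve g)\|_2\le\alpha\sqrt N\,\bigr]\ge p(\alpha)
\end{equation}
in each of the following cases:
\begin{subequations}\label{eq:p}
\begin{align}
  \label{eq:pa}
  \ve g&\sim\mathcal N(\ve 0,\ma I), &
  p(\alpha)&=\begin{cases}
     \erf(\alpha/2)\,q^{(N-1)/2}, & N\text{ odd},\\
     \erf(\alpha/2)^2\,q^{N/2-1}, & N\text{ even};
  \end{cases}\\
  \label{eq:pb}
  \ve g&\sim\mathcal{CN}(\ve 0,\ma I), & p(\alpha)&=q^N;\\
  \label{eq:pc}
  \ve g&\sim\mathcal N(\ve 0,\Sig), &
  p(\alpha)&=\gamma\bigl(N/2,\alpha^2/(2s^2)\bigr)/\Gamma(N/2);\\
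  \label{eq:pd}
  \ve g&\sim\mathcal{CN}(\ve 0,\Sig), &
  p(\alpha)&=\gamma\bigl(N,\alpha^2/s^2\bigr)/\Gamma(N).
\end{align}
\end{subequations}
Here $\erf(x)=2\pi^{-1/2}\int_0^xe^{-t^2}dt$,
$\gamma(a,x)=\int_0^xt^{a-1}e^{-t}dt$, and $\Gamma(a)=\gamma(a,\infty)$.
\end{theorem}

The first two cases come from a single estimate for $\ma G(\ve w)$, and the
last two from the Frobenius norm.

\subsection{Complex White Noise}

\begin{lemma}\label{lem:complex}
$\prob[\,\|\ma G(\ve w)\|_2\le\alpha\sqrt N\,]\ge q^N$.
\end{lemma}
\begin{proof}
Let $\ma F$ be the unitary matrix with entries
$F_{j,\ell}=N^{-1/2}e^{2\pi ij\ell/N}$, $0\le j,\ell<N$, and let $\ma F_r$
consist of its first $r$ rows. Since $F_{j+k,\ell}=\sqrt N\,F_{j,\ell}F_{k,\ell}$,
every $\ve z\in\C^N$ satisfies
\begin{equation}\label{eq:factor}
  \ma G(\ma F\ve z)=\sqrt N\,\ma F_m\diag(\ve z)\,\ma F_n^{\top},
  \qquad\text{and so}\qquad
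  \|\ma G(\ma F\ve z)\|_2\le\sqrt N\,\|\ve z\|_\infty ,
\end{equation}
because $\ma F_m$ and $\ma F_n$ have orthonormal rows. Take $\ve z=\ve w$. Then
$\ma F\ve w$ has the same law as $\ve w$, and
$\prob[\,\|\ve w\|_\infty\le\alpha\,]=q^N$ by~\eqref{eq:q}.
\end{proof}

Case~\eqref{eq:pb} follows, since $\ve w/\sqrt2\sim\mathcal{CN}(\ve 0,\ma I)$
and $\|\ma G(\ve w/\sqrt2)\|_2\le\|\ma G(\ve w)\|_2$.

\subsection{Real White Noise}

\begin{lemma}\label{lem:real}
$\prob[\,\|\ma G(\ve u)\|_2\le\alpha\sqrt N\,]\ge q^{N/2}$.
\end{lemma}
\begin{proof}
A matrix $\ma M$ and its entrywise conjugate have the same norm, so
$(\ma M+\overline{\ma M})/2$ and $(\ma M-\overline{\ma M})/(2i)$ have norm at
most $\|\ma M\|_2$. For $\ma M=\ma G(\ve w)$ these two matrices are
$\ma G(\ve u)$ and $\ma G(\ve v)$, which are independent and have the same law.
Hence, with $t=\alpha\sqrt N$,
\[
  \prob[\,\|\ma G(\ve u)\|_2\le t\,]^2
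  =\prob[\,\|\ma G(\ve u)\|_2\le t,\ \|\ma G(\ve v)\|_2\le t\,]
  \ge\prob[\,\|\ma G(\ve w)\|_2\le t\,]\ge q^N. \qedhere
\]
\end{proof}

To obtain~\eqref{eq:pa}, we use the classical comparison of a square with its
circumscribed disk:
\begin{equation}\label{eq:square}
  \erf(\alpha/2)^2
  =\prob\bigl[\,|u_0|\le\alpha/\sqrt2,\ |v_0|\le\alpha/\sqrt2\,\bigr]
  \le\prob[\,|w_0|\le\alpha\,]=q .
\end{equation}
Both expressions in~\eqref{eq:pa} are therefore at most $q^{N/2}$, and this case
follows from Lemma~\ref{lem:real}. For $\alpha>0$ the inequality
in~\eqref{eq:square} is strict, so the lemma is strictly stronger
than~\eqref{eq:pa}.

\subsection{Correlated Noise}
Each of the $m\le N$ rows of $\ma G(\ve g)$ is a segment of $\ve g$, so
\begin{equation}
  \|\ma G(\ve g)\|_2\le\|\ma G(\ve g)\|_{\mathrm F}\le\sqrt N\,\|\ve g\|_2 .
\end{equation}
It thus suffices that $\|\ve g\|_2\le\alpha$. For $\ve g=\Sig^{1/2}\ve u$ this
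holds when $\|\ve u\|_2^2\le\alpha^2/s^2$, and for
$\ve g=\Sig^{1/2}\ve w/\sqrt2$ it holds when $\|\ve w\|_2^2\le2\alpha^2/s^2$.
Now $\|\ve u\|_2^2\sim\chi^2_N$, $\|\ve w\|_2^2\sim\chi^2_{2N}$, and
$\prob[\chi_r^2\le x]=\gamma(r/2,x/2)/\Gamma(r/2)$. These two events therefore
have the probabilities in~\eqref{eq:pc} and~\eqref{eq:pd}, which completes the
proof of Theorem~\ref{thm:main}.\qed

\section{McMillan Degree Bound}\label{sec:degree}
The application to system identification follows as in~\cite{Hok}.

\begin{corollary}[Hokanson {\cite[Thm.~4.1]{Hok}}]
Let $\alpha>0$ and $\widetilde{\ma H}=\ma H+\ma G(\ve g)$, where $\ve g$ has one
of the four laws in~\eqref{eq:p}. With probability at least $p(\alpha)$,
\begin{equation}
  \mathcal M(\ve h)\ge
  \#\bigl\{k:\sigma_k(\widetilde{\ma H})\ge\alpha\sqrt N\bigr\}.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} at values increasing to $\alpha$. As $p$ is
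continuous, the event $\|\ma G(\ve g)\|_2<\alpha\sqrt N$ has probability at
least $p(\alpha)$. On this event, \eqref{eq:weyl} shows that no index
$k>\mathcal M(\ve h)$ is counted.
\end{proof}

\section{Sharper Bounds}\label{sec:sharper}
The two observations here go beyond Theorem~\ref{thm:main} and are not needed
to prove it.

\subsection{A Factor of \texorpdfstring{$\sqrt2$}{sqrt 2}}
The computations in~\cite[Lems.~3.3 and~3.4]{Hok} assign the distribution
function~\eqref{eq:q} to the modulus of a complex normal variable of variance
one, although it belongs to variance two. The discrepancy is on the safe side,
and correcting it lowers the threshold in~\eqref{eq:pa} and~\eqref{eq:pb} to
$\alpha\sqrt{N/2}$. For complex noise Lemma~\ref{lem:complex} already gives this
threshold, in agreement with~\cite[Lem.~3]{AG21}. For real noise
Lemma~\ref{lem:real} does not, because the passage to $\ve w$ uses up the spare
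factor. It can be recovered from~\eqref{eq:factor} by pairing coefficients as
in~\cite{Hok}, a step that the discrete Hartley transform~\cite{Bra83} reduces
to one identity.

\begin{proposition}
For $\alpha\ge0$ and $p(\alpha)$ as in~\eqref{eq:pa},
$\prob[\,\|\ma G(\ve u)\|_2\le\alpha\sqrt{N/2}\,]\ge p(\alpha)$.
\end{proposition}
\begin{proof}
Put $\ve z=\ma F^*\ve u$ and $\ve x=\re\ve z-\im\ve z$, with indices modulo $N$.
Since $z_{-\ell}=\overline{z_\ell}$,
\[
  x_\ell^2+x_{-\ell}^2=2|z_\ell|^2 .
\]
Summing over $\ell$ shows that the real linear map $\ve u\mapsto\ve x$ is an
isometry, so $\ve x\sim\mathcal N(\ve 0,\ma I)$. By~\eqref{eq:factor} it
suffices that $x_\ell^2+x_{-\ell}^2\le\alpha^2$ for every $\ell$. These
conditions are independent for distinct sets $\{\ell,-\ell\}$. Each has
probability $q$ if the set has two elements, and $\erf(\alpha/2)$ if it has one.
There is one singleton when $N$ is odd and there are two when $N$ is even.
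\end{proof}

\subsection{Growth Under Correlated Noise}
At a fixed confidence level in $(0,1)$, cases~\eqref{eq:pc} and~\eqref{eq:pd}
give thresholds of order $sN$, and Hokanson notes that they miss the rate
$\sqrt{N\log N}$. A standard comparison restores that rate. Anderson's
inequality~\cite{And55} implies that if $\ve g$ is a centered nondegenerate
Gaussian vector in $\R^r$ and $K=-K$ is convex, then
$\prob[\ve g+\ve y\in K]\le\prob[\ve g\in K]$ for every $\ve y\in\R^r$.

\begin{proposition}
For $\alpha\ge0$, positive definite $\Sig$, and $s=\|\Sig^{1/2}\|_2$,
\begin{equation}
  \prob\bigl[\,\|\ma G(\ve g)\|_2\le\alpha\sqrt N\,\bigr]\ge
  \begin{cases}
    \bigl(1-e^{-\alpha^2/(2s^2)}\bigr)^{N/2}, & \ve g\sim\mathcal N(\ve 0,\Sig);\\[2pt]
    \bigl(1-e^{-\alpha^2/s^2}\bigr)^{N}, & \ve g\sim\mathcal{CN}(\ve 0,\Sig).
  \end{cases}
\end{equation}
\end{proposition}
\begin{proof}
The set $K=\{\ve x:\|\ma G(\ve x)\|_2\le\alpha\sqrt N\}$ is convex and symmetric
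in $\R^N$ or $\C^N\cong\R^{2N}$. Let $\ve y$ be a centered Gaussian vector, real
or circular as $\ve g$ is, independent of $\ve g$ and with positive semidefinite
covariance $s^2\ma I-\Sig$. Conditioning on $\ve y$ gives
$\prob[\ve g\in K]\ge\prob[\ve g+\ve y\in K]$. The sum $\ve g+\ve y$ has the law
of $s\ve u$ or of $s\ve w/\sqrt2$. Apply Lemma~\ref{lem:real} at $\alpha/s$ or
Lemma~\ref{lem:complex} at $\sqrt2\,\alpha/s$, respectively.
\end{proof}

Both probabilities are at least $1-Ne^{-\alpha^2/(2s^2)}$. For $0<\delta<1$ we
therefore have $\|\ma G(\ve g)\|_2\le s\sqrt{2N\log(N/\delta)}$ with probability
at least $1-\delta$.

\section{Conclusion}
Theorem~\ref{thm:main} needs the Fourier transform only for complex white noise,
whose law the transform preserves. The real white noise case follows by taking a
square root, and the correlated cases follow from the Frobenius norm. In
particular, the two formulas in~\eqref{eq:pa} can be replaced by the single
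probability $(1-e^{-\alpha^2/2})^{N/2}$. For real white noise of unit variance
and confidence $\tau\in(0,1)$, this inverts in closed form to the singular value
threshold $\sqrt{-2N\log(1-\tau^{2/N})}$.

\end{document}
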